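# Censoring Inflation and Detection Limits for Composite Quantile Screening of Survival Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The censored composite conditional quantile coefficient (cCCQC) of Liu and Li depends on the censoring law. We ask how much censoring can increase it, and what it costs to prevent this. We assume a continuous response and censoring that is independent of the response and the predictors. After normalization, censoring can turn an uncensored value $r_0$ into $r_0^{2/3}$ but no more, so the inflation ratio is unbounded. We then replace the quadratic form that defines the cCCQC by an arbitrary nonzero, bounded, positive semidefinite form. Among the resulting coefficients that censoring inflates by a factor of at most $\kappa>1$, the smallest signal detectable from $n$ observations, uniformly over unknown distributions, has exact order $n^{-\gamma}$, where $\gamma=\min\{1,\frac{5}{2\pi}\arccos\kappa^{-1/2}\}$. Within this class, the $1/n$ detection rate of the cCCQC can therefore be kept if and only if $\kappa\geqslant6+2\sqrt5$. An explicit coefficient attains this constant and admits sure screening at signal level $\log p/n$.

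**Keywords:** high-dimensional survival data; censored composite conditional quantile coefficient; censoring inflation; minimax detection; sure screening property

**2020 Mathematics Subject Classification:** 62H20, 62G10, 62N03

## 1 Introduction

Marginal screening ranks predictors by a measure of their dependence with the response. With survival data, this measure has to be computed from censored observations. Wu and Yin [1] did so at one quantile level by redistributing censored mass to the right. Liu and Li [2] integrated over the levels to obtain the cCCQC, which is the Blum–Kiefer–Rosenblatt coefficient [3] when there is no censoring. Related proposals include the kernel log-rank statistic of Fernández et al. [4] and the censored Chatterjee correlation of Chen et al. [5].

The guarantees in [2] concern the ordering of the *censored* coefficients. Since censoring discards information, one might expect it to make these coefficients smaller. However, redistribution spreads an effect seen just before a censoring time over all later quantile levels. A weak predictor can thus be promoted by the date on which the study ends.

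For complete data, Drton et al. [6] obtained rate-optimal tests based on the Blum–Kiefer–Rosenblatt coefficient, and Berrett et al. [7] found minimax rates for independence testing under smoothness conditions. Exact regions between dependence measures are studied in, for example, [8]. For censored data, consistency of the kernel log-rank test is proved in [4]. These results do not say how far censoring can raise a coefficient, or whether limiting the rise costs sensitivity.

In this paper we answer both questions. First, we find the exact range of the cCCQC given its uncensored value. Second, for a class of quadratic coefficients that contains those of [1–2], we find the optimal detection rate under each bound on inflation. The lower bound holds for all tests. The upper bound is attained by one rank test under every independent censoring law. Third, we give screening guarantees for the optimal coefficient that need no densities, follow-up condition or truncation of quantile levels.

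The exponent comes from two facts. A coefficient with small inflation must give substantial weight to rapidly oscillating effects. When the distribution of the response is unknown, effects that oscillate at frequencies above $n^{5/4}$ can be undetectable. The sources of the analytic tools are given where they are used.

Section 2 states the results, and Section 3 evaluates two examples. The proofs are in the Appendices.

## 2 Method

### 2.1 The cCCQC and Its Inflation by Censoring

Let $Y$ be the response, $C$ the censoring variable and $\mathbf z=(Z_1,\dots,Z_p)^\top$ the predictors. We observe $n\geqslant2$ independent copies of $(X,\Delta,\mathbf z)$, where $X=\min(Y,C)$ and $\Delta=I(Y<C)$. The following assumption is in force throughout.

**Assumption 1** The distribution function $F$ of $Y$ is continuous, and $C\in[-\infty,\infty]$ is independent of $(Y,\mathbf z)$.

Put $U=F(Y)$ and $G(u)=\mathsf P(F(C)>u)$. For a single predictor $Z$ with law $H$, define

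$$v_z=\mathsf P(Z<z),\qquad h_z(u)=\mathsf P(Z<z\mid U=u)-v_z,\qquad D_z(u)=\int_0^uh_z,$$

and the log-rank contrast

$$a_z(u)=\mathsf P(Z<z\mid U=u)-\mathsf P(Z<z\mid U>u)=h_z(u)+\frac{D_z(u)}{1-u}.$$

The coefficient of [2] is

$$\mathrm{cCCQC}=\int\!\!\int_0^1\big(\mathsf E[\{\tau-w_\tau I(X<F^{-1}(\tau))\}I(Z<z)]\big)^2\,d\tau\,dH(z).$$

Here $w_\tau=\{\tau-F(C)\}/\{1-F(C)\}$ if $\Delta=0$ and $F(C)\leqslant\tau$, and $w_\tau=1$ otherwise.

Given $F(C)=c$, the weighted indicator equals $I(U<\tau)$ if $\tau\leqslant c$, and $\{\tau-c+(1-\tau)I(U<c)\}/(1-c)$ if $\tau>c$. Up to sign, the inner expectation is therefore

$$(1-\tau)\,\mathsf E\frac{D_z(\tau\wedge F(C))}{1-\tau\wedge F(C)}=\int_0^\tau\frac{1-\tau}{1-u}\,G(u)a_z(u)\,du.\tag{1}$$

For nonconstant $Z$, let $r$ be the cCCQC divided by $\frac13\int v_z^2(1-v_z)^2dH(z)$. This divisor is $1/90$ for continuous $Z$. Let $r_0$ be the value of $r$ without censoring.

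**Theorem 1** (Exact Region) The set of possible pairs $(r_0,r)$ is

$$\{(r_0,r):\ 0\leqslant r_0\leqslant1,\ \ 0\leqslant r\leqslant r_0^{2/3}\}.$$

Binary predictors attain every point. For each $r_0\leqslant1/8$, a continuous predictor attains $r=r_0^{2/3}-r_0/2$.

Thus $r/r_0$ is unbounded. The proof shows that it remains unbounded when the censoring rate is kept below any given positive number.

### 2.2 The Cost of Bounded Inflation

Let $\mathcal Q$ be the set of nonzero, bounded, positive semidefinite quadratic forms on $L^2(0,1)$. For $q\in\mathcal Q$, define the censored and uncensored coefficients

$$R_q=\int q(Ga_z)\,dH(z),\qquad R_q^0=\int q(a_z)\,dH(z).$$

By (1), the cCCQC corresponds to $q_*(a)=\int_0^1\{\int_0^\tau\frac{1-\tau}{1-u}a(u)du\}^2d\tau$. Replacing $d\tau$ by another finite measure gives every reweighting of the quantile levels, including the single level used in [1]. The class also contains the population statistics of [4] with a bounded time kernel on the quantile scale and indicator features for the predictor.

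We compare these coefficients by two quantities.

- The *inflation factor* $\kappa(q)$ is the least $\kappa$ such that $R_q\leqslant\kappa R_q^0$ for all laws of $(Y,C,Z)$. It is infinite if there is no such $\kappa$.
- The *detection limit* $\rho_n(q)$ is the infimum of those $\rho$ for which some test, possibly randomized, rejects with probability at most $1/4$ whenever $Z$ is independent of $Y$, and at least $3/4$ whenever $R_q\geqslant\rho$. The test does not know $F$, $G$ or $H$.

For $0<\beta<1$, put

$$\kappa_\beta=\sec^2\frac{\pi\beta}2,\qquad\gamma_\beta=\min\Big\{1,\frac{5\beta}4\Big\},\qquad W_\beta(s,t)=\frac{(1-s)(1-t)}{|s-t|^{1-\beta}}.$$

Let $q_\beta(a)=\iint W_\beta(s,t)a(s)a(t)\,ds\,dt$, and write $R_\beta$ for $R_{q_\beta}$. Below, $K$ denotes a constant that depends only on $\beta$ and may change from line to line.

**Theorem 2** (Inflation–Detection Trade-off) Let $0<\beta<1$.

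(i) If $q\in\mathcal Q$ and $\kappa(q)\leqslant\kappa_\beta$, then $\rho_n(q)\geqslant c_0n^{-\gamma_\beta}$ for all $n$, where $c_0>0$ depends only on $q$ and $\beta$.

(ii) We have $\kappa(q_\beta)=\kappa_\beta$ and $\rho_n(q_\beta)\leqslant Kn^{-\gamma_\beta}$.

(iii) For the cCCQC, $\kappa(q_*)=\infty$ and $\rho_n(q_*)\asymp1/n$.

In particular,

$$\min\{\kappa(q):q\in\mathcal Q,\ \rho_n(q)=O(1/n)\}=\sec^2\frac{2\pi}5=6+2\sqrt5.$$

The coefficient $R_{4/5}$ therefore has the detection rate of the cCCQC and the least inflation compatible with that rate. At the other extreme, if censoring never increases $R_q$, then (i) applies for every $\beta$, and no polynomial detection rate is possible.

### 2.3 A Screening Procedure

Appendix C constructs a rank test that attains Theorem 2(ii) and does not depend on $\beta$. Given $0<\delta<1$, let $\ell=\lceil8\log(p/\delta)\rceil$ and form $\ell$ disjoint batches of size $\lfloor n/\ell\rfloor$. Let $\widehat{\mathcal A}$ index the predictors for which the test rejects in more than half of the batches.

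**Theorem 3** (Sure Screening Property) Let $0<\beta<1$ and $\ell\leqslant n$. With probability at least $1-\delta$, the set $\widehat{\mathcal A}$ contains every $k$ with $R_\beta(Z_k)\geqslant K(\ell/n)^{\gamma_\beta}$, and no $k$ for which $Z_k$ is independent of $Y$.

Conversely, suppose that $q\in\mathcal Q$, $\kappa(q)<6+2\sqrt5$ and $\log p=n^{o(1)}$. Then, for large $n$, no procedure has this property with $\delta=1/4$ and a threshold of order $\log p/n$ on $R_q$.

To rank the predictors, one also needs an estimator. Let $\widehat F$ be the Kaplan–Meier estimator. Let $\widehat\xi_{ik}(z)$ be $I(Z_{ik}<z)$ minus the average of $I(Z_{lk}<z)$ over the risk set $\{l:X_l\geqslant X_i\}$. Define

$$\widehat R_\beta(Z_k)=\frac1{n^2(n-1)}\sum_{\substack{i\ne j\\ \Delta_i=\Delta_j=1}}W_\beta\big(\widehat F(X_i),\widehat F(X_j)\big)\sum_{l=1}^n\widehat\xi_{ik}(Z_{lk})\widehat\xi_{jk}(Z_{lk}).$$

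**Theorem 4** (Uniform Consistency) If $1/2<\beta<1$, then

$$\mathsf E\max_{k\leqslant p}|\widehat R_\beta(Z_k)-R_\beta(Z_k)|\leqslant K\sqrt{\log(np)/n}.$$

Suppose, as in [2], that we retain the predictors whose estimates exceed a threshold $t_n$, and let $t_n\gg\sqrt{\log(np)/n}$. With probability tending to one, all predictors with $R_\beta\geqslant2t_n$ are retained. By Theorem 2(ii), every retained predictor then also has *uncensored* coefficient at least $t_n/(2\kappa_\beta)$. For the cCCQC, Theorem 1 shows that a censored value $t_n$ certifies only an uncensored value of order $t_n^{3/2}$.

## 3 Numerical Illustrations

The values below are exact. We report no simulations, and the constants in our test have not been tuned for practical use.

**Example 1** Let the study end at the median of $Y$, and consider two binary predictors. Let $\mathsf P(Z_1=0\mid U=u)$ equal $1$ on $(\frac{1-t}2,\frac12)$, $0$ on $(\frac12,\frac{1+t}2)$, and $\frac12$ elsewhere. Let $\mathsf P(Z_2=0\mid U=u)$ equal $\frac{1+s}2$ for $u<\frac12$ and $\frac{1-s}2$ otherwise.

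By (1), $Z_1$ has $(r_0,r)=(t^3,t^2(1+t)/2)$, and $Z_2$ has $r_0=r=s^2$. For $t=0.1$ and $s=0.05$, censoring moves $Z_1$ from $0.001$ to $0.0055$, while $Z_2$ stays at $0.0025$. The ranking is reversed. With $s^2=t^{5/2}$ and $t\to0$, the ratio of the two coefficients tends to zero without censoring and to infinity with it.

**Example 2** Table 1 evaluates Theorem 2 for several bounds on inflation.

**Table 1 The best detection limit in $\mathcal Q$ for a given inflation bound**

| Inflation bound | $6-2\sqrt5\approx1.53$ | $2$ | $4$ | $6+2\sqrt5\approx10.47$ |
|---|---|---|---|---|
| $\beta$ | $2/5$ | $1/2$ | $2/3$ | $4/5$ |
| Order of $\rho_n$ | $n^{-1/2}$ | $n^{-5/8}$ | $n^{-5/6}$ | $n^{-1}$ |

## Appendix A: Proof of Theorem 1

Fix $z$ with $v=v_z\in(0,1)$, and write $\sigma=v(1-v)$ and $D=D_z$. Then $-v\leqslant D'\leqslant1-v$ and $D(0)=D(1)=0$. On an excursion of length $l$, a function with these slopes is bounded in absolute value by a triangle of height $\sigma l$. Hence any such function that vanishes at $0$ and $L$ has squared integral at most $\sigma^2L^3/3$ over $(0,L)$. In particular, $r_0\leqslant1$.

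Suppose first that $F(C)=c$ is constant, and put $d=D(c)$. By (1), the contribution of $z$ to the cCCQC is

$$J_c=\int_0^cD^2+(1-c)d^2/3.$$

Replacing $(D,v)$ by $(-D,1-v)$ if necessary, assume $d\geqslant0$. Since $D(u)\geqslant d-v(u-c)$ for $u\geqslant c$, we have $L:=c+d/v\leqslant1$. Define $t\geqslant0$ by

$$\frac{\sigma^2t^3}3=\int_0^cD^2+\frac{d^3}{3v}\leqslant\int_0^1D^2.$$

The middle expression is the squared integral of the function that follows $D$ up to $c$ and then descends linearly to zero at $L$. Thus $t\leqslant L$. The slope bound also gives $\int_0^cD^2\geqslant d^3/\{3(1-v)\}$, so $d\leqslant\sigma t$. Therefore

$$J_c=\frac{\sigma^2t^3+(1-L)d^2}3\leqslant\frac{\sigma^2t^2}3\leqslant\Big(\frac{\sigma^2}3\Big)^{1/3}\Big(\int_0^1D^2\Big)^{2/3}.\tag{A.1}$$

By (1) and Jensen's inequality, the last bound also holds for random $C$. Integrating over $z$ and applying Hölder's inequality gives $r\leqslant r_0^{2/3}$.

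For attainment, let $0\leqslant t\leqslant1$. Take $Z\in\{0,1\}$ with $\mathsf P(Z=0\mid U=u)$ equal to $1$ on $(0,t/2)$, $0$ on $(t/2,t)$, and $1/2$ elsewhere. With $c=t/2$, we get $(r_0,r)=(t^3,t^2)$. Mixing this censoring law with $C=-\infty$ lowers $r$ continuously to zero. Using it with probability $\eta$, and $C=\infty$ otherwise, gives $r\geqslant\eta^2t^2$ because $D\geqslant0$. This proves the remark after the theorem.

Finally, let $c=t\leqslant1/2$. For $0<v<1$, let $\mathsf P(Z<v\mid U=u)$ equal $1$ on $(t-tv,t)$, $0$ on $(t,2t-tv]$, and $v$ elsewhere. This is nondecreasing in $v$ and integrates over $u$ to $v$, so it defines a uniform $Z$. Each $D_v$ is a triangle of base $t$ and height $\sigma t$, with $L=t(2-v)$. The equality in (A.1) and the symmetry of $\sigma$ about $v=1/2$ give $r_0=t^3$ and $r=t^2-t^3/2$. □

## Appendix B: Proof of Theorem 2(i)

We often use the following fact. If $g\geqslant0$ is monotone or unimodal, its level sets are intervals, so

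$$\Big|\int gf\Big|\leqslant\sup g\cdot\sup_{I\text{ an interval}}\Big|\int_If\Big|.\tag{B.1}$$

**Lemma 5** For $q\in\mathcal Q$, the factor $\kappa(q)$ is the least $\kappa$ such that $q(1_{(0,c)}a)\leqslant\kappa q(a)$ for all $a\in L^2$ and all $c$. Moreover, $\inf_nn\rho_n(q)>0$.

**Proof** The function $G$ is an average of the functions $1_{(0,c)}$, so the condition is sufficient by convexity.

Conversely, let $a$ be bounded and vanish near $1$. Then $h(u)=a(u)-\int_0^ua(s)(1-s)^{-1}ds$ is bounded and has integral zero. For small $\varepsilon$, take $Z\in\{0,1\}$ with $\mathsf P(Z=0\mid U)=1/2+\varepsilon h(U)$. This predictor has $R_q=\varepsilon^2q(Ga)/2$. Such functions $a$ are dense, which proves necessity.

Now fix one such $a$ with $q(a)>0$, and take no censoring. The Kullback–Leibler divergence of the sample from the case $\varepsilon=0$ is at most $4n\varepsilon^2\int h^2$. Take $\varepsilon$ to be a small multiple of $n^{-1/2}$ and apply Pinsker's inequality. □

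Power bounds of the next kind go back to Gurarii and Gurarii [9] and James [10]. We need the precise exponent, so we give a proof. It combines a triangular form of the Helson–Szegő argument [11–12] with a resolvent estimate of the type used in [13].

**Lemma 6** Let $x_1,\dots,x_N$ be vectors in a real Hilbert space. Suppose that $\|\sum_{i\leqslant j}t_ix_i\|^2\leqslant\kappa_\beta\|\sum_it_ix_i\|^2$ for all $j$ and all $t\in\mathbb R^N$. Then

$$\Big\|\sum_it_ix_i\Big\|^2\leqslant K_1N^\beta\sum_it_i^2\|x_i\|^2,$$

where $K_1$ depends only on $\beta$.

**Proof** Discard zero vectors and normalize the others. The hypothesis makes them linearly independent. It suffices to show that their Gram matrix $A$ satisfies $\|A\|\leqslant K_1N^\beta$.

Put $\theta=\pi\beta/2$. Let $E_j$ be the span of $x_1,\dots,x_j$, and let $P_j$ be the orthogonal projection onto the span of $x_{j+1},\dots,x_N$. For $x\in E_j$, the hypothesis gives $\|x\|^2\leqslant\kappa_\beta\|x-P_jx\|^2$. Hence $\|P_j|_{E_j}\|\leqslant\sin\theta$. We now complexify the spaces.

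Parrott's theorem [14] states that the missing entry of a $2\times2$ operator matrix can be chosen so that the norm of the matrix is the larger of the norms of the given row and the given column. Apply it successively, starting from $E_0=\{0\}$. This gives operators $B_j:E_j\to E_N$ with

$$\|B_j\|\leqslant\sin\theta,\qquad B_j|_{E_{j-1}}=B_{j-1},\qquad P_jB_j=P_j|_{E_j}.$$

The last two prescriptions are compatible because $P_jP_{j-1}=P_j$.

The matrix $T_{ij}=\langle(I-B_N)x_j,x_i\rangle$ is upper triangular and has $|T_{ii}|\leqslant2$. It also satisfies

$$|t^*Tt-t^*At|\leqslant\sin\theta\;t^*At\qquad(t\in\mathbb C^N).$$

Thus $T$ is invertible and $\|A\|\leqslant\|T\|/(1-\sin\theta)$. The numerical ranges of $T$ and $T^{-1}$ lie in the sector $\Sigma=\{|\arg\zeta|\leqslant\theta\}$.

Put $\varepsilon=(2N)^{-\beta}/2$. The function $\omega(\zeta)=(1+\zeta/\varepsilon)^{1/\beta}$ maps $\Sigma-\varepsilon$ onto the right half-plane. The numbers $\omega_i=\omega(1/T_{ii})$ have modulus at least $2N$. Consider

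$$\Phi(\zeta)=(T^{-1}-\zeta)^{-1}\prod_{i=1}^N\frac{\omega(\zeta)-\omega_i}{\omega(\zeta)+\overline{\omega_i}}.$$

The product cancels the poles, so $\Phi$ is holomorphic inside $\Sigma-\varepsilon$. It is continuous up to the boundary and vanishes at infinity. On the boundary, the product has modulus one and $\operatorname{dist}(\zeta,\Sigma)\geqslant\varepsilon\sin\theta$, so $\|\Phi\|\leqslant1/(\varepsilon\sin\theta)$. The maximum principle at $\zeta=0$ yields

$$\|T\|\leqslant\frac1{\varepsilon\sin\theta}\Big(\frac{2N+1}{2N-1}\Big)^N\leqslant\frac{6(2N)^\beta}{\sin\theta}.\qquad\square$$

**Lemma 7** Suppose that $q\in\mathcal Q$ and $\kappa(q)\leqslant\kappa_\beta$. There are $b<1$ and $c_1>0$ such that, for every integer $N\geqslant1$, some function $h$ with primitive $D(u)=\int_0^uh$ satisfies

$$h=D=0\text{ on }(b,1),\qquad|h|\leqslant1,\qquad|D|\leqslant N^{-1},\qquad\Big|\int_0^uD\Big|\leqslant N^{-2},\tag{B.2}$$

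and $q\big(h+D/(1-u)\big)\geqslant c_1N^{-\beta}$.

**Proof** The functions $(1-u)1_{(0,b)}$, $b<1$, span a dense subspace. Hence one of them, say $f$, has $q(f)>0$. Fix $M\geqslant3$ with $6K_1M^{\beta-1}\leqslant1/2$. Divide $(0,b)$ into $N$ equal cells, and divide cell $l$ into $M$ equal intervals $I_{l1},\dots,I_{lM}$. Let $A_l$ be the Gram matrix, with respect to $q$, of the functions $f1_{I_{li}}$. Lemmas 5 and 6 give

$$\sum_l\operatorname{tr}A_l\geqslant\frac{q(f)}{K_1(MN)^\beta}.$$

Let $e_1,e_2\in\mathbb R^M$ be the unit vectors proportional to $(1)_i$ and $(i-\frac{M+1}2)_i$. Their squared entries are at most $3/M$. Lemma 6 therefore gives

$$e_1^\top A_le_1+e_2^\top A_le_2\leqslant6K_1M^{\beta-1}\operatorname{tr}A_l\leqslant\tfrac12\operatorname{tr}A_l.$$

So some unit vector $t_l$ orthogonal to $e_1$ and $e_2$ has $t_l^\top A_lt_l\geqslant\operatorname{tr}A_l/(2M)$. By averaging over independent signs, we can choose signs such that $\psi=\sum_l\pm\sum_it_{li}1_{I_{li}}$ satisfies

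$$q((1-u)\psi)\geqslant\sum_l\frac{\operatorname{tr}A_l}{2M}\geqslant c_1N^{-\beta}.$$

We have $|\psi|\leqslant1$, and $\int\psi=\int u\psi=0$ on each cell. The primitives $\Psi(u)=\int_0^u\psi$ and $\Psi_2(u)=\int_0^u\Psi$ thus vanish at the cell endpoints and beyond $b$. They satisfy $|\Psi|\leqslant\min(u,N^{-1})$ and $|\Psi_2|\leqslant N^{-2}$.

Take $D=(1-u)\Psi$. The claims follow from the identities

$$h=(1-u)\psi-\Psi,\qquad h+\frac D{1-u}=(1-u)\psi,\qquad\int_0^uD=(1-u)\Psi_2+\int_0^u\Psi_2.\qquad\square$$

The next lemma shows that ranks carry almost no information about this effect.

**Lemma 8** Let $h$ satisfy (B.2) with $N\geqslant10n^{5/4}/(1-b)$. Let $(U_i,\sigma_i)$, $i\leqslant n$, be independent, with $U_i$ uniform, $\sigma_i\in\{-1,1\}$ and $\mathsf E(\sigma_i\mid U_i)=h(U_i)$. List the signs as $\sigma_{(1)},\dots,\sigma_{(n)}$ in increasing order of $U_i$. Their joint law is within total variation distance $1/10$ of the uniform law.

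**Proof** By the chain rule, the Kullback–Leibler divergence from the uniform law is at most $\sum_i\mathsf E\mu_i^2$, where $\mu_i=\mathsf E(\sigma_{(i)}\mid\sigma_{(1)},\dots,\sigma_{(i-1)})$. Integration by parts and (B.1) give

$$|\mu_1|=n(n-1)\Big|\int_0^1(1-t)^{n-2}D(t)\,dt\Big|\leqslant2n^2/N^2.$$

For $i\geqslant2$, condition also on the first $i-2$ order statistics. By Jensen's inequality, this can only increase $\mathsf E\mu_i^2$. Put $s=U_{(i-2)}$, with $U_{(0)}=0$, and $m=n-i+2$. If $s\geqslant b$, the conditional mean is zero. Otherwise, $(U_{(i-1)},U_{(i)})$ has conditional density

$$g(t)=m(m-1)(1-t)^{m-2}/(1-s)^m\qquad\text{on }s<u<t<1.$$

Consequently,

$$\mathsf E\{\sigma_{(i)}I(\sigma_{(i-1)}=\pm1)\mid s\}=\frac12\int_s^1g(t)h(t)\big[t-s\pm\{D(t)-D(s)\}\big]dt.\tag{B.3}$$

The function $h\{D-D(s)\}$ has primitive $\{D-D(s)\}^2/2$. By (B.1), its integral against $g$ is at most $2g(s)/N^2$ in absolute value. For the other term,

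$$\int_s^1g(t)(t-s)h(t)\,dt=-\int_s^1\{g(t)-(t-s)|g'(t)|\}D(t)\,dt.$$

With $y=(t-s)/(1-s)$, we have $(t-s)|g'(t)|=g(s)(m-2)y(1-y)^{m-3}$. This is unimodal and at most $g(s)$. By (B.1), the last integral is at most $4g(s)/N^2$ in absolute value. Thus (B.3) is bounded in absolute value by $3n^2/\{(1-b)N\}^2$.

Applying (B.1) to the conditional density of $U_{(i-1)}$ gives $|\mathsf E(\sigma_{(i-1)}\mid s)|\leqslant2n/\{(1-b)N\}\leqslant1/2$. Each value of $\sigma_{(i-1)}$ therefore has conditional probability at least $1/4$. Dividing (B.3) by this probability and summing over $i$, we bound the divergence by

$$144\,n^5/\{(1-b)N\}^4\leqslant0.0144.$$

Pinsker's inequality completes the proof. □

**Proof of Theorem 2(i)** By Lemma 5, it remains to prove a lower bound of order $n^{-5\beta/4}$. Take $h$ from Lemma 7 with $N=\lceil10n^{5/4}/(1-b)\rceil$. Let $(U,\sigma)$ be as in Lemma 8, and set $Z=(1-\sigma)/2$ and $C=\infty$. We pass from rank tests to arbitrary tests by Ramsey's theorem, as is done for decision trees in [15].

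Fix a test. After a random permutation of the sample, it is a function of the ordered responses and the correspondingly ordered signs. For integers $k_1<\dots<k_n$ and each sign vector, consider its rejection probability when the $Y_{(i)}$ are independent and uniform on $(k_i,k_i+1)$. Round these $2^n$ probabilities down to multiples of $1/10$. This colours the $n$-subsets of $\mathbb N$ with finitely many colours. For every $L$, Ramsey's theorem gives integers $l_1<\dots<l_L$ whose $n$-subsets all have the same colour.

Set $Y=l_{\lceil LU\rceil}+U'$, where $U'$ is an independent uniform variable. Then $Y$ has a continuous law. Except on an event of probability at most $n^2/L$, the values $\lceil LU_i\rceil$ are distinct. In that case, the conditional rejection probability is within $1/10$ of a fixed function of $(\sigma_{(1)},\dots,\sigma_{(n)})$. By Lemma 8, the rejection probabilities under $h$ and under $h=0$ differ by at most $3/10+2n^2/L$. This is less than $1/2$ for large $L$.

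The regression of $\sigma$ on $F(Y)$ is the average of $h$ over $L$ equal cells. These averages converge to $h$ in $L^2$. For large $L$, they and their primitives vanish on a fixed neighbourhood of $1$. Hence

$$R_q\longrightarrow\tfrac18\,q\big(h+D/(1-u)\big)\geqslant c_1N^{-\beta}/8\qquad(L\to\infty).$$

The test was arbitrary, so $\rho_n(q)\geqslant c_1N^{-\beta}/8$. □

## Appendix C: Proofs of Theorem 2(ii)–(iii) and Theorem 3

For compactly supported $f\in L^2(\mathbb R)$, let $\widehat f(\xi)=\int f(u)e^{-i\xi u}du$. The Riesz energy of $f$ is

$$\mathcal E(f)=\iint\frac{f(s)f(t)}{|s-t|^{1-\beta}}\,ds\,dt=c_\beta\int|\widehat f(\xi)|^2|\xi|^{-\beta}d\xi,$$

where $c_\beta>0$. Thus $q_\beta(a)=\mathcal E((1-u)a)$.

The next lemma is classical. It gives the norm of the Riesz projection with a power weight; see [16], and [17, Lemma 1] for boundedness in the present form. We include the computation.

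**Lemma 9** For every half-line $I$, we have $\mathcal E(f1_I)\leqslant\kappa_\beta\mathcal E(f)$. The constant is sharp, even for $f$ supported within distance $1/4$ of the endpoint of $I$.

**Proof** Move the endpoint to zero. Put $\alpha=1-\beta$ and $f_\pm(x)=f(\pm e^x)e^{(1-\alpha/2)x}$. The energies $\mathcal E_\pm$ of the two halves become convolution forms in $f_\pm$ with kernel $|2\sinh(x/2)|^{-\alpha}$. Their mutual energy has kernel $\{2\cosh(x/2)\}^{-\alpha}$.

With $w=\alpha/2+i\xi$, the Fourier transforms of these kernels are the beta integrals $B(w,\beta)+B(\bar w,\beta)$ and $B(w,\bar w)$. The reflection formula gives

$$\frac{B(w,\bar w)}{B(w,\beta)+B(\bar w,\beta)}=\frac{\sin\theta}{\cosh\pi\xi},\qquad\theta=\frac{\pi\beta}2.$$

Therefore $\mathcal E(f)\geqslant\mathcal E_++\mathcal E_--2\sin\theta\sqrt{\mathcal E_+\mathcal E_-}\geqslant\cos^2\theta\,\mathcal E_\pm$. For sharpness, take $f_-=1_{(-L,-2)}$ and $f_+=-\sin\theta\,f_-$, and let $L\to\infty$. □

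Lemmas 5 and 9 give $\kappa(q_\beta)=\kappa_\beta$. Lemma 9 also shows that multiplication by the indicator of an interval, or by a monotone function with values in $[0,1]$, increases $\mathcal E$ by a factor of at most $K$. Pairing $f1_I$ with a fixed smooth cutoff equal to one on $[0,1]$ then gives

$$\sup_I\Big|\int_If\Big|^2\leqslant K\mathcal E(f)\qquad\text{if }\operatorname{supp}f\subset[0,1].\tag{C.1}$$

We next remove the censoring by a change of time. Let $\mathcal G(u)=\int_0^uG$. Define $f_z(\mathcal G(u))=h_z(u)$ where $G(u)>0$, and set $f_z=0$ outside $(0,\mathcal G(1))$.

**Lemma 10** For every censoring law, $q_\beta(Ga_z)+q_*(Ga_z)\leqslant K\mathcal E(f_z)$.

**Proof** Drop the index $z$, and put $S=\sup_I|\int_IGh|$. Applying (B.1) to the weight $s\mapsto G(u)/G(s)$ on $(0,u)$ gives $|G(u)D(u)|\leqslant S$. Since $Ga=Gh+GD/(1-u)$, another use of (B.1) bounds the right side of (1) in absolute value by $2S$. Also, $(1-u)Ga=(1-u)Gh+GD$. Lemma 9 and (C.1) now give

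$$q_\beta(Ga)+q_*(Ga)\leqslant K\mathcal E(Gh).$$

To compare $\mathcal E(Gh)$ with $\mathcal E(f)$, write $[\phi]^2=\iint|\phi(s)-\phi(t)|^2|s-t|^{-1-\beta}ds\,dt$. By Plancherel's theorem, $\mathcal E(f)^{1/2}$ is a constant multiple of $\sup\{\int f\phi:[\phi]\leqslant1\}$, the supremum being over compactly supported Lipschitz functions.

For $j\geqslant0$, let $I_j$ be the interval $\{2^{-j-1}<G\leqslant2^{-j}\}$. Extend $\mathcal G|_{I_j}$ to a map $\mathcal G_j$ of $\mathbb R$ with slopes in $[2^{-j-1},2^{-j}]$. A change of variables gives

$$\int_{I_j}Gh\phi=\int_{\mathcal G(I_j)}f\cdot(\phi\circ\mathcal G_j^{-1}),\qquad[\phi\circ\mathcal G_j^{-1}]^2\leqslant4\cdot2^{-j(1-\beta)}[\phi]^2.$$

Hence $\mathcal E(Gh1_{I_j})\leqslant K2^{-j(1-\beta)}\mathcal E(f)$. Summing the square roots over $j$ completes the proof. □

**Proof of Theorem 2(ii)–(iii)** The coefficients are bounded. For $n<80$ we may therefore always accept and enlarge $K$. For $n\geqslant80$, let $m=2^J$ be the largest power of two with $5m\leqslant n$.

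*Step 1: the test.* Put $V=\mathcal G(U)$ for an uncensored subject. For a censored subject, draw $V$ uniformly from $(\mathcal G(1),1)$. Then $V$ is uniform on $(0,1)$. The order of the $V$'s can be generated from the data: list the failures by time, followed by the censored subjects in random order.

Use four disjoint blocks, of sizes $m,m,m$ and $2m$.

- The first supplies $(V_i,\Delta_i,Z_i)$, $i\leqslant m$.
- The second supplies predictor values $Z_i'$.
- The third supplies an empirical law $H_m$ of the predictor.
- The fourth supplies *markers*. Draw $\nu\sim\mathrm{Poisson}(m)$, and take the $V$-values of its first $\nu$ subjects.

If $\nu>2m$, accept. This event has probability at most $1/m$, which we add to the error. We may then treat the markers as a Poisson process of intensity $m$.

Let $\Pi(s,t)$ count the markers between $s$ and $t$. Put $\epsilon_i=\Delta_i\{I(Z_i<\cdot)-I(Z_i'<\cdot)\}\in L^2(H_m)$. For $\lambda=2^j$, $0\leqslant j\leqslant J$, define

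$$T_j=\frac\lambda{m(m-1)}\sum_{i\ne l}\langle\epsilon_i,\epsilon_l\rangle\Big(1-\frac\lambda m\Big)^{\Pi(V_i,V_l)},\qquad t_j=\frac{500\,d_j\sqrt\lambda}m,$$

where $0^0=1$ and $d_j=1+\min(j,J-j)$. Reject if $T_j\geqslant t_j$ for some $j$. This is a rank analogue of Ingster's multiscale chi-square test [18].

*Step 2: mean and variance.* Condition on $H_m$. We have $\|\epsilon_i\|\leqslant1$ and $\mathsf E(\epsilon_i\mid V_i=w)=f(w)$, where $f(w)=(f_z(w))_z$. Thus

$$s_j:=\mathsf ET_j=\lambda\iint\langle f(s),f(t)\rangle e^{-\lambda|s-t|}ds\,dt=\frac1\pi\int\|\widehat f(\xi)\|^2\frac{\lambda^2}{\lambda^2+\xi^2}\,d\xi.$$

Set $\eta=1-\lambda/m$, and define

$$A_w=\int_0^wf(s)\eta^{\Pi(s,w)}ds,\qquad B_w=\int_w^1f(t)\eta^{\Pi(w,t)}dt.$$

For each $w$, these two vectors are independent.

Keep each marker with probability $\lambda/m$. The kept markers cut $(0,1)$ into cells $I$, and $\mathsf E\sum_I\|\int_If\|^2=s_j/\lambda$. Given all the markers, $A_w$ is the conditional mean of the integral of $f$ from the left end of the cell containing $w$ up to $w$. Jensen's inequality and the Mecke formula [19] give

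$$\mathsf E\|A_w\|^2\leqslant2/\lambda^2,\qquad\lambda\int_0^1\mathsf E\|A_w\|^2dw\leqslant s_j/\lambda.\tag{C.2}$$

The same bounds hold for $B_w$.

Adding a marker at $w$ changes $\mathsf E(T_j\mid\Pi)$ by $-2\lambda^2\langle A_w,B_w\rangle/m$. The Poisson Poincaré inequality [19] bounds the variance of a functional by the integral of its mean squared change against the intensity. With (C.2), it gives $\operatorname{Var}\mathsf E(T_j\mid\Pi)\leqslant8s_j/m$.

Given $\Pi$, the statistic $T_j$ is a U-statistic with first projection $\lambda\langle\epsilon_1,A_{V_1}+B_{V_1}\rangle$. Averaged over $\Pi$, this projection has second moment at most $4s_j$, and the kernel has second moment at most $2\lambda$. Hoeffding's variance formula therefore gives, in total,

$$\operatorname{Var}T_j\leqslant24s_j/m+8\lambda/m^2.$$

Under independence, all $s_j$ vanish. Chebyshev's inequality then bounds the rejection probability by $\sum_j8/(500d_j)^2<1/4$. If instead $s_j\geqslant2t_j$ for some $j$, it bounds the acceptance probability by $48/500+8/500^2<1/10$.

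*Step 3: the energy that can be missed.* Suppose that $s_j<2t_j$ for every $j$. Put $N=m^{5/4}$, and split $\int\|\widehat f\|^2|\xi|^{-\beta}d\xi$ into four ranges.

- On $|\xi|\leqslant1$, pair $f$ with $e^{-i\xi u}$ times a smooth cutoff. This gives $\|\widehat f(\xi)\|^2\leqslant Ks_0$, so the range contributes at most $K/m$.
- The range $1<|\xi|\leqslant m$ contributes at most $K\sum_j2^{-j\beta}s_j\leqslant Km^{-1}\sum_jd_j2^{j(1/2-\beta)}$. This is at most $K/m$ if $\beta>1/2$, and at most $KJ^2m^{-1/2-\beta}\leqslant Km^{-5\beta/4}$ otherwise.
- On $m<|\xi|\leqslant N$, use $|\xi|^{-\beta}\leqslant N^{2-\beta}\xi^{-2}$. Since $s_J\leqslant1000m^{-1/2}$, the contribution is at most $KN^{2-\beta}m^{-2}s_J\leqslant KN^{-\beta}$.
- The range $|\xi|>N$ contributes at most $KN^{-\beta}$, by Plancherel's theorem.

Hence $\int\mathcal E(f_z)dH_m(z)\leqslant Km^{-\gamma_\beta}$.

*Step 4: conclusion.* Let $\overline{\mathcal E}=\int\mathcal E(f_z)dH(z)$. Since $0\leqslant\mathcal E(f_z)\leqslant K$, Chebyshev's inequality gives

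$$\mathsf P\Big(\int\mathcal E(f_z)\,dH_m(z)<\overline{\mathcal E}/2\Big)\leqslant\frac K{m\overline{\mathcal E}}.$$

Suppose that $R_\beta$ or $R_{q_*}$ exceeds a sufficiently large multiple of $n^{-\gamma_\beta}$. By Lemma 10 and Step 3, with probability at least $19/20$ some $j$ has $s_j\geqslant2t_j$. The acceptance probability is then at most $1/20+1/10+1/m<1/4$. This proves (ii).

Taking $\beta=4/5$ gives $\rho_n(q_*)=O(1/n)$. Lemma 5 and Theorem 1 complete (iii). Finally, if $\kappa(q)<\kappa_{4/5}$, then (i) applies with some $\beta<4/5$, so $n\rho_n(q)\to\infty$. Together with (ii), this gives the stated minimum. □

**Proof of Theorem 3** Consider a predictor of either of the two kinds in the statement. Each batch gives the wrong decision with probability at most $1/4$. By Hoeffding's inequality [20], the vote is wrong with probability at most $e^{-\ell/8}\leqslant\delta/p$. A union bound proves the first assertion.

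For the converse, add $p-1$ independent noise variables to a single predictor. A procedure with the stated property would give $\rho_n(q)\leqslant n^{-1+o(1)}$, contrary to Theorem 2(i). □

## Appendix D: Proof of Theorem 4

Applying $F$ to the observed times leaves the estimator unchanged almost surely, so assume $Y=U$. Put $x=\log(np)$. For distinct failures $i,j$, write $W_{ij}=W_\beta(X_i,X_j)$ and $\widehat W_{ij}=W_\beta(\widehat F(X_i),\widehat F(X_j))$. Set both to zero for all other pairs.

Every jump of $\widehat F$ is at least $1/n$. Since $\beta>1/2$,

$$\sum_j\widehat W_{ij}^2\leqslant2\sum_{l=1}^n(n/l)^{2-2\beta}\leqslant Kn,\qquad\sum_j\widehat W_{ij}\leqslant Kn,\qquad\mathsf EW_{12}^2\leqslant K.\tag{D.1}$$

*Step 1: the predictor terms.* Let $\xi_{ik}(z)=I(Z_{ik}<z)-\mathsf P(Z_k<z\mid U>u)|_{u=X_i}$. Let $L_{ijk}$ be the integral of $\xi_{ik}\xi_{jk}$ against the law of $Z_k$, so that $|L_{ijk}|\leqslant1$. Put $e_i=\max_k\sup_z|\widehat\xi_{ik}-\xi_{ik}|$. Let $e_0$ be the largest Kolmogorov distance between the empirical and true laws of a predictor.

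The function $\xi_{ik}\xi_{jk}$ has total variation at most $4$. By (D.1), replacing $n^{-1}\sum_l\widehat\xi_{ik}(Z_{lk})\widehat\xi_{jk}(Z_{lk})$ by $L_{ijk}$ changes each estimate by at most $K(e_0+n^{-1}\sum_i\Delta_ie_i)$.

Condition on $(X_i,\Delta_i)$ and on the risk set, whose size we denote by $N_i$. The other members of the risk set have independent predictor vectors with the law of $\mathbf z$ given $U>X_i$. The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound show that the conditional mean of $e_i$ is at most $K\sqrt{x/N_i}$. Likewise, $\mathsf Ee_0\leqslant K\sqrt{x/n}$. The $N_i$ are distinct over failures, so $\sum_i\Delta_iN_i^{-1/2}\leqslant2\sqrt n$. The expected error in this step is thus at most $K\sqrt{x/n}$.

*Step 2: the estimated time scale.* For a pair of failures, let $\Lambda=\min\{1,|\log(\widehat W_{12}/W_{12})|\}$, and let $\Lambda=0$ otherwise. Then $|\widehat W_{12}-W_{12}|\leqslant\Lambda(\widehat W_{12}+W_{12})$. We show that

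$$\mathsf E\Lambda^2\leqslant K\log n/n.\tag{D.2}$$

By (D.1) and the Cauchy–Schwarz inequality, replacing $\widehat W$ by $W$ then costs at most $K\sqrt{x/n}$ in expectation, simultaneously for all $k$.

Condition on failures at $X_1=s<X_2=t$. Put

$$d=\frac{t-s}{1-s},\qquad\varepsilon=\frac1{nG(t)(1-t)d},$$

and assume first that $\varepsilon\leqslant1$. Among the other subjects, let $\mathcal Y(u)$ count those at risk and $\mathcal N(u)$ count the failures up to $u$. Then $d\mathcal M=d\mathcal N-\mathcal Y\,du/(1-u)$ defines a martingale. The binomial law of $\mathcal Y(u)$ gives

$$\big\|(\mathcal Y(u)+1)^{-1}\big\|_2\leqslant K/\{nG(u)(1-u)\}.$$

In particular, $\mathsf P(\mathcal Y(t)=0)\leqslant K\varepsilon$.

Let $I_1=(0,s]$ and $I_2=(s,t]$. On $I_l$, put $g=-\log\{1-1/(\mathcal Y+3-l)\}$ when $\mathcal Y\geqslant1$, and $g=0$ otherwise. Each of $g$, $\mathcal Yg^2$ and $|\mathcal Yg-1|$ is at most $2/(\mathcal Y+1)$. On $\{\mathcal Y(t)\geqslant1\}$, the increment of $-\log(1-\widehat F)$ over $I_l$ exceeds that of $-\log(1-u)$ by

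$$A_l=\int_{I_l}g\,d\mathcal M+\int_{I_l}\frac{\mathcal Yg-1}{1-u}\,du+g(\max I_l).$$

The integral of $1/\{nG(u)(1-u)^2\}$ is at most $\varepsilon$ over $I_1$ and at most $\varepsilon d^2$ over $I_2$. The martingale isometry and Minkowski's inequality therefore give $\|A_1\|_2\leqslant K\sqrt\varepsilon$ and $\|A_2\|_2\leqslant Kd\sqrt\varepsilon$.

On the same event,

$$1-\widehat F(s)=(1-s)e^{-A_1},\qquad1-\widehat F(t)=(1-t)e^{-A_1-A_2},\qquad\Big|\frac{\widehat F(t)-\widehat F(s)}{1-\widehat F(s)}-d\Big|\leqslant|A_2|.$$

Hence $\Lambda\leqslant K(|A_1|+|A_2|/d)$ there. The conditional mean of $\Lambda^2$ is thus at most $K\min(1,\varepsilon)$, a bound that is trivial when $\varepsilon>1$. Integrating against the subdensity $G(s)G(t)$ gives

$$\mathsf E\Lambda^2\leqslant K\iint_{s<t}\min\Big\{1,\frac1{n(t-s)}+\frac1{n(1-t)}\Big\}ds\,dt,$$

which proves (D.2).

*Step 3: concentration.* What remains is the U-statistic with kernel $W_{12}L_{12k}$, whose mean is $R_\beta(Z_k)$. Truncate $W_{12}$ at $\sqrt{n/x}$. By (D.1), the change is bounded, for all $k$ at once, by a variable with mean at most $K\sqrt{x/n}$. The truncated kernels have variance at most $K$ and absolute value at most $\sqrt{n/x}$. Bernstein's inequality for U-statistics [20] and a union bound show that their expected maximal deviation is at most $K\sqrt{x/n}$. Adding the three errors proves the theorem. □
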